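\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof and a correction of the classification of permissible four-strategy quantum extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $2\times2$ games extended in the maximally entangled Eisert--Wilkens--Lewenstein scheme by two unitary strategies common to both players. Frąckiewicz, Gorczyca-Goraj and Szopa gave a criterion for such an extension to be independent of the labelling of every input game, and listed five classes of solutions. We prove the criterion, with equivalent strategies counted with multiplicity, and solve it by a short argument based on one trigonometric identity. The five classes are recovered, and all their bimatrices follow from one formula. The earlier list turns out to be incomplete: the criterion has two further classes of solutions, one with three continuous parameters. A separate argument finds the invariant four-strategy extensions that violate the criterion.
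\end{abstract}

\section{Introduction}

The Eisert--Wilkens--Lewenstein (EWL) scheme \cite{EWL} turns a $2\times2$ game into a game whose strategies are unitary operators. If the players receive their two classical strategies and finitely many further operators, the result is a larger bimatrix game, to which the usual solution concepts apply.

Such an extension should not depend on the order in which the classical strategies are written. Frąckiewicz \cite{F} introduced this requirement and showed that the full group $\mathsf{SU}(2)$ meets it, while the usual two-parameter subset does not. Frąckiewicz and Szopa \cite{FS} treated extensions by one operator. Frąckiewicz, Gorczyca-Goraj and Szopa \cite{FGS} then proved a criterion for invariance, applied it to extensions by two operators, and obtained five classes A--E. These classes were used in \cite{NE,QEGS}. The derivation in \cite{FGS} is the only one we know. Its first case passes through a system of sixteen trigonometric equations, and its second case relies on the classification in \cite{FS}.

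The aim of this paper is to give a simpler proof of the criterion and of the classification. The main step is to examine the probability that the two measured bits agree. It depends on the phases of each strategy only through their difference, and one identity then shows that the two strategies being compared have the same difference modulo $\pi$. Away from the endpoints of the parameter range, only two possibilities remain. Each is settled in a few lines.

The proof also shows that the classification needs a correction. The classes A--E do satisfy the criterion, but the claim that they exhaust its solutions is false (Example~\ref{ex}). We therefore prove the corrected statement, Theorem~\ref{main}, which contains two more classes, F and G.

Section 2 fixes the notation and proves the criterion. Section 3 solves it. Section 4 gives the bimatrices and, in a last part on which nothing else depends, determines the invariant pairs of operators that the criterion misses. The criterion and the division into two cases come from \cite{FGS}, but no earlier result is assumed in the proofs.

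\section{Preliminaries}

\subsection{Classical games}

A $2\times2$ game is a bimatrix
\[
\Gamma=\begin{pmatrix}\Delta_{00}&\Delta_{01}\\ \Delta_{10}&\Delta_{11}\end{pmatrix},\qquad \Delta_{kl}\in\mathbb R^2 .
\]
Two bimatrix games are \emph{isomorphic} if one is obtained from the other by permuting rows and permuting columns. We write $\Gamma^1$, $\Gamma^2$, $\Gamma^3$ for $\Gamma$ with its rows, its columns, or both exchanged.

\subsection{The EWL scheme and the invariance criterion}

Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $J=(I\otimes I+iX\otimes X)/\sqrt2$. A strategy is an element of $\mathsf{SU}(2)$,
\[
U(\theta,\alpha,\beta)=\begin{pmatrix}ce^{i\alpha}&ise^{i\beta}\\ ise^{-i\beta}&ce^{-i\alpha}\end{pmatrix},
\qquad c=\cos\frac\theta2,\quad s=\sin\frac\theta2,\quad \theta\in[0,\pi].
\]
The classical strategies are $I$ and $iX$. A profile $(U,V)$ produces the state $|\Psi\rangle=J^\dagger(U\otimes V)J|00\rangle$, the $2\times 2$ matrix of probabilities $P(U,V)=(p_{kl})$ with $p_{kl}=|\langle kl|\Psi\rangle|^2$, and the payoff pair $u(U,V)=\sum p_{kl}\Delta_{kl}$. The payoff pair computed from $\Gamma^i$ is denoted by $u^i$.

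Throughout, \emph{the symbol $\equiv$ means congruence modulo $\pi$}. We put
\[
\mu=\alpha+\beta,\qquad \nu=\alpha-\beta .
\]
Primes and subscripts carry over to $c,s,\mu,\nu$. Adding $\pi$ to both phases changes only the sign of an operator, and signs do not affect $P$.

Let $U=U(\theta,\alpha,\beta)$ and $V=U(\theta',\alpha',\beta')$, and set
\[
f=cc'e^{i(\alpha+\alpha')}-iss'e^{i(\beta+\beta')},\qquad g=cs'e^{i(\alpha-\beta')}+isc'e^{i(\beta-\alpha')}.
\]
In the basis $|00\rangle,|01\rangle,|10\rangle,|11\rangle$, the vector $(U\otimes V)J|00\rangle$ is $(f,ig,-\bar g,i\bar f)/\sqrt2$. Hence $|\Psi\rangle=(\operatorname{Re}f,\ i\operatorname{Re}g,\ i\operatorname{Im}g,\ \operatorname{Im}f)$, which gives the standard formulas (see \cite{L} for a quaternionic version)
\begin{equation}\label{p}
\begin{aligned}
p_{00}&=\bigl(cc'\cos(\alpha+\alpha')+ss'\sin(\beta+\beta')\bigr)^2,&
p_{01}&=\bigl(cs'\cos(\alpha-\beta')+sc'\sin(\alpha'-\beta)\bigr)^2,\\
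p_{10}&=\bigl(cs'\sin(\alpha-\beta')+sc'\cos(\alpha'-\beta)\bigr)^2,&
p_{11}&=\bigl(cc'\sin(\alpha+\alpha')-ss'\cos(\beta+\beta')\bigr)^2.
\end{aligned}
\end{equation}
In particular,
\begin{gather}
P(U,I)=\begin{pmatrix}c^2\cos^2\alpha&s^2\sin^2\beta\\ s^2\cos^2\beta&c^2\sin^2\alpha\end{pmatrix},\label{PI}\\
p_{00}+p_{11}=|f|^2=(cc')^2+(ss')^2-2cc'ss'\sin(\nu+\nu').\label{agree}
\end{gather}

Following \cite{F}, define
\[
\varphi(U)=-iXU=U(\pi-\theta,-\beta,\pi-\alpha),\qquad\text{so that}\quad \varphi(\varphi(U))=-U .
\]
As observed there, $X\otimes I$ and $I\otimes X$ commute with $J$, so applying $\varphi$ to a player's strategy flips that player's measured bit. Together with the evident symmetry of \eqref{p}, this gives
\begin{equation}\label{sym}
P(\varphi(U),V)=XP(U,V),\qquad P(U,\varphi(V))=P(U,V)X,\qquad P(V,U)=P(U,V)^T .
\end{equation}

\begin{definition}
Let $S=(W_1,\dots,W_m)$ be a list of strategies available to both players, and let $\Gamma_S=(u(W_j,W_k))_{j,k}$. The list is \emph{permissible} if $(\Gamma^i)_S$ is isomorphic to $\Gamma_S$ for every $\Gamma$ and $i=1,2,3$. Two operators are \emph{payoff equivalent}, $U\sim V$, if they give the same payoffs against each $W\in S$ in every game, that is, if $P(U,W)=P(V,W)$ for all $W\in S$.
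\end{definition}

By \eqref{sym}, the relation $\sim$ is the same for both players and is preserved by $\varphi$. Moreover, two operators agree against $W$ exactly when they agree against $\varphi(W)$.

The criterion of \cite[Proposition 2]{FGS} requires $S$ and $\varphi(S)$ to have the same equivalence classes. The proof there matches the classes one to one, so we state it as follows:
\begin{equation}\label{crit}
\text{there is a permutation $\sigma$ such that $\varphi(W_j)\sim W_{\sigma(j)}$ for all $j$.}
\end{equation}
Multiplicities must be counted. The list $(I,-I,iX)$ has the same \emph{set} of classes as its image under $\varphi$, but it is not permissible: $\Delta_{00}$ fills four cells of $\Gamma_S$ and two cells of $(\Gamma^1)_S$.

\begin{proposition}\label{suff}
Every list satisfying \eqref{crit} is permissible.
\end{proposition}

\begin{proof}
By \eqref{sym} and \eqref{crit},
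\begin{align*}
u^1(W_j,W_k)&=u(\varphi(W_j),W_k)=u(W_{\sigma(j)},W_k),\\
u^2(W_j,W_k)&=u(W_j,\varphi(W_k))=u(W_j,W_{\sigma(k)}),\\
u^3(W_j,W_k)&=u(\varphi(W_j),\varphi(W_k))=u(W_{\sigma(j)},W_{\sigma(k)}).\qedhere
\end{align*}
\end{proof}

The same lines apply to a single fixed game, provided the equivalences hold in that game for both players against $S\cup\varphi(S)$.

We need one more fact. Call $P$ \emph{uniform} if all its entries equal $1/4$.

\begin{lemma}\label{unif}
If $\theta=\theta'=\pi/2$, then $P(U,V)$ is uniform if and only if $\nu+\nu'\equiv\mu+\mu'\equiv\mu-\mu'\equiv0$.
\end{lemma}

\begin{proof}
By \eqref{agree}, $p_{00}+p_{11}=1/2$ exactly when $\nu+\nu'\equiv0$. In that case $\beta+\beta'\equiv\alpha+\alpha'$ and $\alpha'-\beta\equiv-(\alpha-\beta')$, so \eqref{p} gives
\[
4p_{00}=1\pm\sin2(\alpha+\alpha'),\qquad 4p_{01}=1\pm\sin2(\alpha-\beta').
\]
Finally, $2(\alpha+\alpha')\equiv\mu+\mu'$ and $2(\alpha-\beta')\equiv\mu-\mu'$.
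\end{proof}

\section{Solving the criterion for the operators $U_1$ and $U_2$}

From now on $S=(I,iX,U_1,U_2)$, where $U_j=U(\theta_j,\alpha_j,\beta_j)$.

\begin{theorem}\label{main}
The list $S$ satisfies \eqref{crit} if and only if $\theta_2=\pi-\theta_1$ and the pair $(U_1,U_2)$ belongs to one of the following classes. All these lists are permissible.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|l|}
\hline
Class&$\theta_1$&$\alpha_1,\beta_1$&$U_2$\\ \hline
A&$0$ or $\pi$&arbitrary&$U_2=\pm\varphi(U_1)$\\
B&$\pi/2$&odd multiples of $\pi/4$&$(\alpha_2,\beta_2)\equiv(\beta_1,\alpha_1)$\\
C&$(0,\pi)$&odd multiples of $\pi/4$&$(\alpha_2,\beta_2)\equiv(-\beta_1,-\alpha_1)$\\
D&$(0,\pi)$&multiples of $\pi/2$, $\alpha_1\equiv\beta_1$&$(\alpha_2,\beta_2)\equiv(-\beta_1,-\alpha_1)$\\
E&$(0,\pi)$&multiples of $\pi/2$, $\alpha_1\not\equiv\beta_1$&$(\alpha_2,\beta_2)\equiv(-\beta_1,-\alpha_1)$\\ \hline
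F&$(0,\pi)$&arbitrary&$U_2=\pm\varphi(U_1)$\\
G&$\pi/2$&multiples of $\pi/2$, $\alpha_1\equiv\beta_1$&$\alpha_2\equiv\beta_2\equiv\alpha_1+\pi/2$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

The rows A--E are those of \cite[Table 1]{FGS}. To compare them, note that $-x\equiv x+\pi/2$ for odd multiples of $\pi/4$, and $-x\equiv x$ for multiples of $\pi/2$. In class A, the condition on $U_2$ reads $\alpha_1+\beta_2\equiv0$ if $\theta_1=0$, and $\alpha_2+\beta_1\equiv0$ if $\theta_1=\pi$. Class F overlaps C, D and E.

\begin{proof}
The last assertion follows from Proposition~\ref{suff}. Since $\varphi$ exchanges $I$ and $iX$ up to sign, \eqref{crit} holds exactly when $\varphi$ either exchanges or fixes the equivalence classes of $U_1$ and $U_2$.

\medskip\noindent
\textbf{Case 1: $\varphi(U_1)\sim U_2$ and $\varphi(U_2)\sim U_1$.}
Put $U=U_1=U(\theta,\alpha,\beta)$ and $V=\varphi(U_2)=U(\theta',\alpha',\beta')$, so that $\theta_2=\pi-\theta'$ and $(\alpha_2,\beta_2)\equiv(-\beta',-\alpha')$. Both conditions say that $U\sim V$, and it suffices to test this against $I$, $U$ and $V$. As $P(U,U)$ is symmetric, Case 1 is equivalent to
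\begin{equation}\label{star}
P(U,I)=P(V,I),\qquad P(U,U)=P(U,V)=P(V,V).
\end{equation}
Clearly $V=\pm U$ is always a solution. This gives the classes A and F.

By \eqref{PI}, the first equation in \eqref{star} says that $\theta'=\theta$, that $\alpha'\equiv\pm\alpha$ if $c\ne0$, and that $\beta'\equiv\pm\beta$ if $s\neq0$.

Suppose $\theta=0$. If $\alpha'\equiv-\alpha$, then comparing $p_{00}$ at $(U,U)$ and $(U,V)$ gives $\cos^22\alpha=1$. So $\alpha'\equiv\alpha$ in any event, and $V=\pm U$. For $\theta=\pi$ the same argument works with $\beta$ and $p_{11}$.

Now let $0<\theta<\pi$. By \eqref{agree} and \eqref{star}, $\sin2\nu=\sin(\nu+\nu')=\sin2\nu'$. Therefore
\begin{equation}\label{key}
\sin^2(\nu-\nu')=\sin^2(\nu+\nu')-\sin2\nu\,\sin2\nu'=0,
\end{equation}
that is, $\alpha'-\alpha\equiv\beta'-\beta$. This common residue is either zero or not.

\smallskip
(a) \emph{It is zero.} If $V\neq\pm U$, then $V=\pm U(\theta,\alpha,\beta+\pi)$. Each bracket in \eqref{p} has two terms, and adding $\pi$ to $\beta$ or to $\beta'$ changes the sign of exactly one of them. Thus $P(V,V)=P(U,U)$, and $P(U,V)=P(U,U)$ holds exactly when the product of the two terms vanishes in every bracket:
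\[
\cos2\alpha\sin2\beta=\sin2\alpha\cos2\beta=\sin\nu\cos\nu=0 .
\]
This is equivalent to $\sin2(\alpha+\beta)=\sin2(\alpha-\beta)=0$. In other words, $\alpha$ and $\beta$ are both odd multiples of $\pi/4$ or both multiples of $\pi/2$. So the solutions with zero residue are precisely the classes C, D, E and F.

\smallskip
(b) \emph{It is not zero.} Then $\alpha'\equiv-\alpha$, $\beta'\equiv-\beta$ and $2\alpha\equiv2\beta\not\equiv0$. Comparing $p_{00}$ at the three profiles in \eqref{star} gives
\[
(c^2\cos2\alpha+s^2\sin2\beta)^2=c^4=(c^2\cos2\alpha-s^2\sin2\beta)^2 .
\]
Since $\sin2\beta\ne0$, the outer terms force $\cos2\alpha=0$. Hence $\alpha,\beta$ are odd multiples of $\pi/4$ and $s^4=c^4$, which is class B. Conversely, in class B the first equation of \eqref{star} holds, and $\mu'\equiv-\mu$ and $\nu'\equiv-\nu$ are multiples of $\pi/2$. By Lemma~\ref{unif}, the other three matrices in \eqref{star} are uniform.

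\medskip\noindent
\textbf{Case 2: $\varphi(U_j)\sim U_j$ for $j=1,2$.}
By \eqref{sym}, this says that each of the matrices $P(U_j,I)$ and $P(U_j,U_k)$ has two equal rows. For $P(U_j,I)$, formula \eqref{PI} turns this into $\theta_j=\pi/2$ and $\beta_j\equiv\pm\alpha_j$. The matrices $P(U_j,U_k)$ are closed under transposition, so the condition on them is that all are uniform. By Lemma~\ref{unif}, Case 2 is therefore equivalent to
\[
\theta_1=\theta_2=\tfrac\pi2,\qquad (\mu_1,\nu_1)\equiv(\mu_2,\nu_2)\equiv(0,0),\ (\tfrac\pi2,0)\ \text{or}\ (0,\tfrac\pi2).
\]
For the residue $(0,0)$, the phases $\alpha_j\equiv\beta_j$ are multiples of $\pi/2$. The pair lies in D if $\alpha_1\equiv\alpha_2$ and in G otherwise, and every pair in G arises this way. For the other two residues, all phases are odd multiples of $\pi/4$ and $\beta_j\equiv\varepsilon\alpha_j$ with one sign $\varepsilon$ for both $j$. Then $(\alpha_2,\beta_2)\equiv\pm(\beta_1,\alpha_1)$, so the pair lies in B or C.
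\end{proof}

\section{Permissible four-strategy extensions and their bimatrices}

\subsection{Extensions of the classes A--F}

These classes fall under Case 1, where $U_2\sim\varphi(U_1)$. Take the $2\times2$ block of $\Gamma_S$ with upper left profile $(V,W)$, where $V,W\in\{I,U_1\}$, and let $P=P(V,W)$. By \eqref{sym}, the four cells of the block have the distributions $X^aPX^b$ with $a,b\in\{0,1\}$. The block thus equals $p_{00}\Gamma+p_{10}\Gamma^1+p_{01}\Gamma^2+p_{11}\Gamma^3$, which explains the block form in \cite[Lemma 2]{FGS}.

Write $U_1=U(\theta,\alpha,\beta)$, $t=c^2$ and $t'=s^2$. Then \eqref{p} and \eqref{PI} give
\begin{equation}\label{master}
\begin{aligned}
\Gamma_S&=\begin{pmatrix}\Gamma&L^*\\ L&N\end{pmatrix},\qquad
L=t\cos^2\!\alpha\;\Gamma+t'\cos^2\!\beta\;\Gamma^1+t'\sin^2\!\beta\;\Gamma^2+t\sin^2\!\alpha\;\Gamma^3,\\
N&=(t\cos2\alpha+t'\sin2\beta)^2\,\Gamma+tt'(1+\sin2\nu)(\Gamma^1+\Gamma^2)+(t\sin2\alpha-t'\cos2\beta)^2\,\Gamma^3,
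\end{aligned}
\end{equation}
where $L^*$ is $L$ with $\Gamma^1$ and $\Gamma^2$ exchanged. Substitution yields the eight bimatrices of \cite{FGS}. In the table, $N_0=t^2\Gamma+tt'(\Gamma^1+\Gamma^2)+t'^2\Gamma^3$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|l|l|}
\hline
&Parameters&$L$&$N$\\ \hline
$A_1$&$t=1$&$\cos^2\!\alpha\;\Gamma+\sin^2\!\alpha\;\Gamma^3$&$\cos^2 2\alpha\;\Gamma+\sin^2 2\alpha\;\Gamma^3$\\
$A_2$&$t=0$&$\cos^2\!\beta\;\Gamma^1+\sin^2\!\beta\;\Gamma^2$&$\sin^2 2\beta\;\Gamma+\cos^2 2\beta\;\Gamma^3$\\
$B$&as for $C$, $t=\frac12$&$\frac14(\Gamma+\Gamma^1+\Gamma^2+\Gamma^3)$&$\frac14(\Gamma+\Gamma^1+\Gamma^2+\Gamma^3)$\\
$C$&$2\alpha\equiv2\beta\equiv\frac\pi2$&$\frac t2(\Gamma+\Gamma^3)+\frac{t'}2(\Gamma^1+\Gamma^2)$&$t'^2\Gamma+tt'(\Gamma^1+\Gamma^2)+t^2\Gamma^3$\\
$D_1$&$(\alpha,\beta)\equiv(0,0)$&$t\Gamma+t'\Gamma^1$&$N_0$\\
$D_2$&$(\alpha,\beta)\equiv(\frac\pi2,\frac\pi2)$&$t\Gamma^3+t'\Gamma^2$&$N_0$\\
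$E_1$&$(\alpha,\beta)\equiv(0,\frac\pi2)$&$t\Gamma+t'\Gamma^2$&$N_0$\\
$E_2$&$(\alpha,\beta)\equiv(\frac\pi2,0)$&$t\Gamma^3+t'\Gamma^1$&$N_0$\\ \hline
\end{tabular}
\end{center}
The limiting relations of \cite{FGS} follow from the continuity of \eqref{master}. Each of $D_1,D_2,E_1,E_2$ tends to $A_1$ with the same $\alpha$ as $t\to1$, and to $A_2$ with the same $\beta$ as $t\to0$.

\begin{example}\label{ex}
Let $U_1=U(\frac\pi2,\frac\pi4,0)$ and $U_2=\varphi(U_1)=U(\frac\pi2,0,\frac{3\pi}4)$. The list $S$ is closed under $\varphi$ up to signs, so it satisfies \eqref{crit} and is permissible. Here
\[
L=\tfrac14(\Gamma+2\Gamma^1+\Gamma^3),\qquad N=\tfrac12(\Gamma^1+\Gamma^2).
\]
The entries of $L$ involve exactly three classical payoffs, whereas every entry in the classes A--E involves one, two or four. So the extension itself is new. The pair violates the condition $\sin2(\alpha_1-\beta_1)=0$, which is stated as necessary in \cite[Eq.~(56)]{FGS}. Class F is lost at that step.
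\end{example}

\subsection{Extension of the class G}

After exchanging $U_1$ and $U_2$ if necessary, we have $\alpha_1\equiv0$. Let $R_k$, $K_l$ and $\Delta$ be the averages of row $k$, of column $l$ and of all entries of $\Gamma$. By \eqref{PI}, \eqref{sym} and Lemma~\ref{unif},
\[
\Gamma_S=\begin{pmatrix}
\Delta_{00}&\Delta_{01}&R_0&R_1\\
\Delta_{10}&\Delta_{11}&R_1&R_0\\
K_0&K_1&\Delta&\Delta\\
K_1&K_0&\Delta&\Delta
\end{pmatrix}.
\]
This game combines the first two three-strategy extensions of \cite{FS}. Since $P(\varphi(U_1),I)\ne P(U_2,I)$, it shows that Case 2 is not contained in Case 1, contrary to the last paragraph of \cite[Section 3]{FGS}.

\subsection{Extensions outside the criterion}

The work \cite{FGS} set out to find all permissible pairs. The criterion is not necessary for permissibility, so one more class is needed to reach that goal.

\begin{theorem}\label{all}
The list $S=(I,iX,U_1,U_2)$ is permissible if and only if it belongs to one of the classes A--G or to the following class H: $\theta_1=\theta_2=\pi/2$, $\sin4\alpha_1\neq0$, and either
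\begin{enumerate}
\item[(H1)] $\beta_1\equiv\alpha_2\equiv-\alpha_1$ and $\beta_2\equiv\alpha_1$, or
\item[(H2)] $\beta_1\equiv\alpha_1$ and $U_2=\pm U(\pi/2,-\alpha_1,-\beta_1)$.
\end{enumerate}
No pair in H satisfies \eqref{crit}.
\end{theorem}

\begin{proof}
In class H the phases are not multiples of $\pi/4$, and $U_2\ne\pm\varphi(U_1)$. So the last assertion follows from Theorem~\ref{main}.

Write $S=(W_1,\dots,W_4)$ and $P_{jk}=P(W_j,W_k)$. The games $\Gamma$ for which a given pair of permutations is an isomorphism from $(\Gamma^1)_S$ to $\Gamma_S$ form a subspace of $\mathbb R^8$. Finitely many proper subspaces cannot cover $\mathbb R^8$. Hence a permissible list admits permutations $\sigma,\tau$ with
\begin{equation}\label{iso}
P_{\sigma(j)\tau(k)}=XP_{jk}\quad\text{for all }j,k.
\end{equation}
Conversely, \eqref{iso} handles the row exchange for every game, its transpose handles the column exchange, and the two can be composed. It remains to solve \eqref{iso} when \eqref{crit} fails. In that situation $\tau\neq\mathrm{id}$ and $U_2\neq\pm\varphi(U_1)$.

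\smallskip
\emph{The permutations.} If $P(U,W)=P(V,W)$ is concentrated on one outcome, then $V=\pm U$. Indeed, the final states are then proportional, the vector $(U\otimes I)J|00\rangle$ determines $U$, and both determinants are $1$. We use this fact twice.

First, suppose that some $U_j$ equals $\pm W$ with $W\in\{I,iX\}$. The other added operator is not $\pm\varphi(W)$, so the repeated rows of the array $(P_{jk})$ are exactly those of $\pm W$, and likewise for columns. By \eqref{iso}, $\sigma$ and $\tau$ preserve repeated rows and columns. This gives $P(W,W)=XP(W,W)$, which is false. Thus $\{1,2\}$ is the only pair of indices whose operators are related by $\pm\varphi$.

Second, by \eqref{iso} the matrices $P_{\sigma(2)\tau(1)}$, $P_{\sigma(1)\tau(1)}$, $P_{\sigma(2)\tau(2)}$ are concentrated on $00$, $10$, $01$, respectively. So $W_{\sigma(1)}=\pm\varphi(W_{\sigma(2)})$ and $W_{\tau(2)}=\pm\varphi(W_{\tau(1)})$. Both permutations therefore preserve $\{1,2\}$, and $\sigma(2)=\tau(1)=1$. We conclude that $\tau=(3\,4)$, and that $\sigma$ is $(1\,2)(3\,4)$ or $(1\,2)$.

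\smallskip
\emph{The operators.} For either $\sigma$, the equations \eqref{iso} with $\min(j,k)\le2$ amount to $P_{31}=P_{41}=XP_{31}$. By \eqref{PI}, this means that $\theta_1=\theta_2=\pi/2$ and that each of the four phases is $\equiv\pm\alpha_1$. Put $h_j=\sin4\alpha_j$, so that $h_2=\pm h_1$. By \eqref{p}, $P(U_j,U_j)=Q^\pm(h_j)$ when $\beta_j\equiv\pm\alpha_j$, where
\[
Q^+(h)=\frac14\begin{pmatrix}1+h&1\\1&1-h\end{pmatrix},\qquad
Q^-(h)=\frac14\begin{pmatrix}1-h&1+h\\1+h&1-h\end{pmatrix}.
\]

Let $\sigma=(1\,2)(3\,4)$. The remaining equations are $P_{34}^T=XP_{34}$, which says that $P_{34}$ is uniform, and $P_{44}=XP_{33}$. If $h_1=0$, we are in Case 2 and \eqref{crit} holds. So $h_1\ne0$. Now $XQ^+(h_1)$ is not symmetric, while $XQ^-(h_1)=Q^-(-h_1)$. Hence $P_{44}=XP_{33}$ is equivalent to (H1). Under (H1), $P_{34}$ is uniform by Lemma~\ref{unif}.

Let $\sigma=(1\,2)$. The remaining equations are equivalent to $P_{34}=XP_{33}$ and $P_{44}=XP_{33}X$. If $P_{33}$ commutes with $X$, they give $P_{4k}=XP_{3k}$ for all $k$, which is Case 1. So $P_{33}=Q^+(h_1)$ with $h_1\ne0$. The second equation then reads $P_{44}=Q^+(-h_1)$, that is, $U_2=\pm U(\pi/2,-\alpha_1,n\pi-\beta_1)$ with $n\in\{0,1\}$. By \eqref{p},
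\[
P_{34}=\frac14\begin{pmatrix}1&1-(-1)^nh_1\\ 1+(-1)^nh_1&1\end{pmatrix},
\]
and this equals $XP_{33}$ exactly when $n=0$. This is (H2).

Conversely, these computations show that (H1) and (H2) satisfy \eqref{iso} with the indicated permutations.
\end{proof}

\section{Conclusions}

For the maximally entangled EWL scheme with strategies $I,iX,U_1,U_2$, the invariance criterion can be solved with the identity \eqref{key} and two short comparisons of probabilities. The five previously known classes belong to one three-parameter family of games, given by \eqref{master}, and the criterion admits one further game, that of class G. Together with class H, these are all the extensions of this form that are invariant for every input game. The equilibrium analysis of \cite{NE} covers the classes A--E, and it would be natural to extend it to the remaining ones.

\end{document}
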